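\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{example}[lemma]{Example}
\newtheorem{theorem}{Theorem}

\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\Ch}{\mathit{Ch}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\supp}{\mathit{supp}}

\begin{document}
\title{A Short Route to the FUS/FES Conjecture\\ for Local Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Ostropolski-Nalewaja, Marcinkowski,
Carral and Rudolph: a finite set of single-head existential rules which is local
and Core Terminating (FES) is uniformly bounded. We sort the atoms of the chase
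by the set of constants they mention, and build a homomorphism into a bounded
stage of the chase by induction on this set. Neither cores nor query rewritings
are used. The same sorting gives a short proof that such a rule set is local if
it has bounded derivation depth and is binary or guarded.
\end{abstract}

\section{Introduction}

Suppose we are given a database instance $\D$, a theory $\T$ (a finite set of
single-head tuple generating dependencies) and a conjunctive query $\psi$. How
many rounds of rule applications does it take to see that $\psi$ follows from
$\D$ and $\T$?

\medskip\noindent
{\bf Chase, Core Termination and BDD.}
Let $\Ch_n(\D)$ be the result of $n$ rounds. The union $\Ch(\D)$ of these stages,
the \emph{chase}, satisfies exactly the entailed queries \cite{DNR08}. The theory
is \emph{Core Terminating} (FES) if the number of rounds needed can be bounded in
terms of $\D$ alone. It has \emph{Bounded Derivation Depth} (BDD, or FUS) if this
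number can be bounded in terms of $\psi$ alone. It is \emph{uniformly} BDD (UBDD)
if one bound serves all $\D$ and all $\psi$.

\medskip\noindent
{\bf The FUS/FES conjecture}
says that the first two properties together imply the third. The question was
considered by Lecl\`ere, Mugnier and Ulliana \cite{LMU16}. Bourhis et al.\
\cite{B19} proved the implication under the stronger assumption that the
semi-oblivious chase itself always terminates. The work closest to ours is that
of Ostropolski-Nalewaja, Marcinkowski, Carral and Rudolph \cite{OMCR}. They call
a theory \emph{local} if every atom of $\Ch(\D)$ can be produced from a bounded
number of facts of $\D$, and their main theorem is that the conjecture holds for
local theories.

Their argument is the only earlier one we know. It takes a core for each small
subset of $\D$, turns each core into an auxiliary model inside $\Ch(\D)$, and
composes retractions onto all these models. This is to bound the stage at which
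the surviving terms appear. The BDD property of local theories, obtained through
query rewriting, then transfers the bound from terms to atoms.

\medskip\noindent
{\bf This paper.}
We need none of these steps. For a set $A$ of constants, let $C_A$ consist of the
atoms of the chase which mention only constants from $A$. Two such pieces overlap
in a piece of the same kind. So homomorphisms defined on the pieces can be chosen
one after another, smaller sets first, in such a way that they agree. For a local
theory only sets $A$ of bounded size matter, and the process is over after a
bounded number of levels. In more detail:

\smallskip\noindent
(1) We prove that every local, Core Terminating theory is UBDD
(Theorem~\ref{main}). The proof consists of one lemma about locality, one lemma
about Core Termination, and the induction just described.

\smallskip\noindent
(2) As a by-product, we show that a BDD theory is local if its chase atoms
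mention boundedly many constants (Theorem~\ref{binary}). This covers binary BDD
theories, treated in \cite{OMCR} by a normalization procedure, and guarded BDD
theories, for which the result is announced there. Item (1) does not depend on
this.

\smallskip\noindent
(3) We note that the retractions used in the arXiv version of \cite{OMCR} need
not exist (Appendix), which is a second reason for taking another route.

\smallskip
We claim nothing about the conjecture for non-local theories.

The definitions, the notion of birth atom, and the plan of assembling a global
homomorphism from local ones are taken from \cite{OMCR}. So are two devices:
Core Termination is uniform on instances of bounded size, and it can be applied
to a finite part of a chase. Extending a map face by face inside a monotone
family of targets is the pattern of the carrier lemma in topology \cite{Bj95},
although no topology is used here.

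Sections \ref{prelim}--\ref{props} contain standard material, with proofs.
Theorem~\ref{main} is proved in Sections \ref{local} and \ref{proof}, and
Theorem~\ref{binary} in Section~\ref{sec-binary}.

\section{Preliminaries}\label{prelim}

{\bf Queries and rules.}
We work over a finite relational signature. A \emph{conjunctive query} (CQ) has
the form $\exists\bar x\,\beta(\bar x,\bar y)$, where $\beta$ is a conjunction of
atoms, also viewed as a set. A \emph{theory} is a finite set of \emph{rules}
\[ \beta(\bar x,\bar y)\Rightarrow\exists\bar w\;\eta(\bar y,\bar w), \]
where the \emph{head} $\eta$ is one atom. The variables $\bar y$, shared by the
\emph{body} $\beta$ and the head, form the \emph{frontier}. Rules mention no
constants.\footnote{To allow constants in bodies, require all substitutions and
renamings below to fix these finitely many constants. Only the values of the
bounds change.} A theory $\T$ is fixed throughout and omitted from the notation.

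\medskip\noindent
{\bf Structures, homomorphisms and substitutions.}
A \emph{term} is a constant or a \emph{Skolem term} $f(\bar s)$, where $f$ is a
function symbol and $\bar s$ is a tuple of terms. A \emph{structure} $S$ is a set
of atoms whose arguments are terms, and $\dom(S)$ is the set of these arguments.
An \emph{instance} is a finite structure without Skolem terms. Its atoms are
called \emph{facts}.

A \emph{homomorphism} $S\to S'$ is a map $\dom(S)\to\dom(S')$ which sends atoms
of $S$ to atoms of $S'$ and {\bf fixes every constant in $\dom(S)$}. It need not
respect function symbols. A \emph{substitution}, in contrast, replaces constants
by terms wherever they occur, also inside Skolem terms.

\section{The Skolem Chase}\label{chase}

We use the Skolem chase \cite{M09}, with the naming convention of \cite{OMCR}.
The \emph{skolemized head} $sh(\rho)$ of a rule $\rho$ is its head with each
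$w\in\bar w$ replaced by $f^\tau_i(\bar y)$. Here $\tau$ is the isomorphism type
of $\exists\bar w\,\eta$, the number $i$ is the first position of $w$, and
$\bar y$ is listed in order of occurrence in $\eta$. For a structure $S$ put
$\Ch_0(S)=S$,
\[
\Ch_{n+1}(S)=\Ch_n(S)\cup
\{\sigma(sh(\rho)) : \rho\in\T,\ \sigma(\mathit{body}(\rho))\subseteq\Ch_n(S)\},
\]
where $\sigma$ assigns terms to variables, and $\Ch(S)=\bigcup_n\Ch_n(S)$. This
is a model of $\T$, and its stages are finite if $S$ is. Composing each $\sigma$
with $\theta$ gives, by induction on $n$:

\begin{observation}\label{subst}
If $\theta$ is a substitution and $\theta(S)\subseteq S'$, then
$\theta(\Ch_n(S))\subseteq\Ch_n(S')$ for all $n$. In particular, $\Ch_n$ is
monotone.
\end{observation}

\noindent
{\bf Freezing.}
A finite structure $S$ becomes an instance $S^\circ$ when each Skolem term in
$\dom(S)$ is replaced by its own fresh constant. This \emph{freezing map}
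$\varphi:S\to S^\circ$ is a homomorphism. It is undone by the \emph{thawing
substitution} $\theta$, which replaces each fresh constant by the term it stands
for.

\medskip\noindent
{\bf Birth atoms.}
A Skolem term $t=f^\tau_i(\bar s)$ records a head and the values of its frontier.
It therefore determines an atom $\sigma(sh(\rho))$, the \emph{birth atom} of $t$.
In the chase of an instance, any other atom with argument $t$ receives $t$
through a frontier variable, from an earlier stage. So if $t$ occurs in this
chase, its birth atom is there, and it appears strictly before all other atoms
with argument $t$.

Call a structure $K$ \emph{closed} if it contains the birth atom of every Skolem
term in $\dom(K)$. The usual proof that the chase is universal
\cite{FKMP05,DNR08} can be started from any closed subset:

\begin{observation}\label{univ}
Let $\F$ be an instance, let $K\subseteq\Ch(\F)$ be closed, and let
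$M\supseteq\F$ be a model of $\T$. Every homomorphism $K\to M$ extends to a
homomorphism $\Ch(\F)\to M$.
\end{observation}

\begin{proof}
Extend it to $K\cup\F$ by fixing the constants, and go through the remaining
atoms $\alpha=\sigma(sh(\rho))$ in order of appearance. The atoms
$\sigma(\mathit{body}(\rho))$ are already mapped into $M$, so $M$ has witnesses
for the head of $\rho$. The terms born in $\alpha$ have no images yet: they occur
in no earlier atom, and they are not in $\dom(K)$ because $\alpha\notin K$. Send
them to the witnesses.
\end{proof}

\section{The BDD and Core Termination Properties}\label{props}

Say that $n$ is \emph{enough} for a CQ $\psi$ and an instance $\D$ if
$\Ch(\D)\models\psi(\bar a)$ implies $\Ch_n(\D)\models\psi(\bar a)$ for all
tuples $\bar a$ over $\dom(\D)$.

\begin{definition}
The theory $\T$ is BDD, Core Terminating, or UBDD if the statement ``$n$ is
enough for $\psi$ and $\D$'' holds under the quantifiers
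$\forall\psi\,\exists n\,\forall\D$, $\ \forall\D\,\exists n\,\forall\psi$, or
$\exists n\,\forall\D\,\forall\psi$, respectively.
\end{definition}

\begin{observation}\label{hom}
A number $n$ is enough for $\D$ and all CQs if and only if there is a
homomorphism $\Ch(\D)\to\Ch_n(\D)$.
\end{observation}

\begin{proof}
Homomorphisms preserve CQs. Conversely, reading $\Ch_i(\D)$ as a CQ, with free
variables for its constants, gives a homomorphism $\Ch_i(\D)\to\Ch_n(\D)$ for
every $i$. There are finitely many of these for each $i$, so K\"onig's lemma
yields an infinite sequence of them, each extending the previous one. Take its
union.
\end{proof}

\section{Local Theories}\label{local}

\begin{definition}[\cite{OMCR}]
The theory $\T$ is \emph{local} if there is a number $l$ such that, for all
instances $\D$,
\[ \Ch(\D)=\bigcup_{\F\subseteq\D,\ |\F|\le l}\Ch(\F). \]
\end{definition}

The \emph{support} $\supp(\cdot)$ of a term or an atom is the set of constants
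occurring in it, at any depth. Given an instance $\D$ and a set
$A\subseteq\dom(\D)$, put
\[ C_A=\{\alpha\in\Ch(\D):\supp(\alpha)\subseteq A\}. \]
A Skolem term has the same support as its birth atom, so $C_A$ is closed.

Let $\T$ be local, and let $m$ be $l$ times the maximal arity. Call a set
$A\subseteq\dom(\D)$ \emph{small} if $|A|\le m$. Since $l$ facts mention at most
$m$ constants, $\Ch(\D)$ is the union of the sets $C_A$ with $A$ small. Each of
them may be infinite, but it can be produced as a whole from few facts:

\begin{lemma}\label{carrier}
Let $\T$ be local. There is a number $b$ such that, for every instance $\D$, one
can choose subsets $\F_A\subseteq\D$, one for each small $A$, with
\[
|\F_A|\le b,\qquad C_A\subseteq\Ch(\F_A),\qquad
\F_B\subseteq\F_A\ \text{ whenever } B\subseteq A .
\]
\end{lemma}

\begin{proof}
List the subsets of $\D$ with at most $l$ facts in any order. For
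$\alpha\in\Ch(\D)$ let $\F(\alpha)$ be the first one whose chase contains
$\alpha$, and put $\F_A=\bigcup_{\alpha\in C_A}\F(\alpha)$. Only the size bound
needs an argument.

Call two instances \emph{$A$-equivalent} if some permutation of the constants,
fixing $A$ pointwise, turns one into the other. Such a permutation fixes every
atom of $C_A$. Suppose $\alpha,\alpha'\in C_A$ and the sets $\F(\alpha)$,
$\F(\alpha')$ are $A$-equivalent. By Observation~\ref{subst} each of them
produces both atoms. So neither precedes the other on the list, and they are
equal.

Thus $\F_A$ is a union of pairwise inequivalent sets of at most $l$ facts. Each
of them is $A$-equivalent to an instance over $A$ and $m$ fixed further
constants. So we can take $b=lq$, where $q$ is the number of instances over $2m$
given constants.
\end{proof}

\section{The FUS/FES Conjecture for local theories}\label{proof}

\begin{theorem}\label{main}
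Every local, Core Terminating theory is UBDD.
\end{theorem}

Core Termination gives a homomorphism from each $\Ch(\F_A)$ into a bounded stage.
As is pointed out in \cite{OMCR}, homomorphisms obtained in this way may disagree
on shared terms. The remedy is that some of their values can be prescribed in
advance:

\begin{lemma}\label{extension}
Let $\T$ be Core Terminating. For all $b$ and $n$ there is $n'\ge n$ with the
following property. If $\F$ is an instance with at most $b$ facts and
$K\subseteq\Ch(\F)$ is closed, then every homomorphism $h:K\to\Ch_n(\F)$ extends
to a homomorphism $\Ch(\F)\to\Ch_{n'}(\F)$.
\end{lemma}

We derive the theorem first, and prove the lemma afterwards.

\begin{proof}[Proof of Theorem~\ref{main}]
Take $m$ and $b$ from Section~\ref{local}. Put $n_0=0$, and let $n_{j+1}$ be the
number given by Lemma~\ref{extension} for $b$ and $n_j$. These numbers depend
only on $\T$.

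Fix an instance $\D$ and sets $\F_A$ as in Lemma~\ref{carrier}. By induction on
$|A|$ we define, for all small $A$, homomorphisms
\[
h_A:C_A\to\Ch_{n_{|A|+1}}(\F_A)
\quad\text{such that $h_A$ extends $h_B$ whenever $B\subseteq A$.}
\]
Such maps automatically agree on shared terms. Indeed, all of them fix constants,
and a Skolem term $t\in\dom(C_A)$ has its birth atom in $C_{\supp(t)}$, so
$h_A(t)=h_{\supp(t)}(t)$ does not depend on $A$.

Let $|A|=j$ and let $K=\bigcup_{B\subsetneq A}C_B$, which is empty if $j=0$. This
is a closed subset of $C_A\subseteq\Ch(\F_A)$. The maps $h_B$ for $B\subsetneq A$
are already defined and agree with each other, and $\F_B\subseteq\F_A$. So their
union is a homomorphism $K\to\Ch_{n_j}(\F_A)$. Extend it by Lemma~\ref{extension}
to a homomorphism $\Ch(\F_A)\to\Ch_{n_{j+1}}(\F_A)$, and let $h_A$ be the
restriction of this extension to $C_A$.

The sets $C_A$ cover $\Ch(\D)$, so the union of all the $h_A$ is a homomorphism
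$\Ch(\D)\to\Ch_{n_{m+1}}(\D)$. By Observation~\ref{hom}, $\T$ is UBDD.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{extension}]
Let $\I=\Ch_n(\F)^\circ$, with freezing map $\varphi$ and thawing substitution
$\theta$. For given $b$ and $n$ there are only finitely many such instances $\I$,
up to renaming of constants. So Core Termination and Observation~\ref{hom} give a
homomorphism $r:\Ch(\I)\to\Ch_k(\I)$, where $k$ depends only on $\T$, $b$
and~$n$.

As $\Ch(\I)$ is a model containing $\F$, Observation~\ref{univ} extends
$\varphi\circ h$ to a homomorphism $g:\Ch(\F)\to\Ch(\I)$. Consider the
composition
\[
\Ch(\F)\xrightarrow{\ g\ }\Ch(\I)\xrightarrow{\ r\ }\Ch_k(\I)
\xrightarrow{\ \theta\ }\Ch_k(\Ch_n(\F))=\Ch_{n+k}(\F),
\]
whose last arrow comes from Observation~\ref{subst}. It preserves atoms and fixes
the constants of $\F$. For $t\in\dom(K)$, the term $g(t)=\varphi(h(t))$ is a
constant of $\I$, so $r$ fixes it and $\theta$ sends it to $h(t)$. Hence $n'=n+k$
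works.
\end{proof}

This completes the proof of Theorem~\ref{main}. The formulation with cores given
in \cite{OMCR} follows as well. A core is there the image of a homomorphism from
$\Ch(\D)$ into a finite stage, chosen so that the image is as small as possible.
Following such a homomorphism by ours cannot make the image larger, so a core can
always be chosen inside $\Ch_{n_{m+1}}(\D)$.

\section{Binary and guarded theories}\label{sec-binary}

Supports also provide a short way to check the locality hypothesis of
Theorem~\ref{main}. A theory is \emph{binary} if all its relations have arity at
most two, and \emph{guarded} if each body has an atom containing all variables of
that body. Recall that our rules are single-head.

\begin{theorem}\label{binary}
Suppose $\T$ is BDD and there is a number $m$ such that $|\supp(\alpha)|\le m$
for all instances $\D$ and all $\alpha\in\Ch(\D)$. Then $\T$ is local. In
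particular, binary BDD theories and guarded BDD theories are local.
\end{theorem}

\begin{proof}
As in \cite{B19,OMCR}, apply BDD to the rule bodies, with the frontier variables
free. An atom of a bounded stage is derived from boundedly many facts. So there
is $p\ge1$ such that, for every rule body $\beta$, instance $\I$ and tuple
$\bar a$ over $\dom(\I)$:
\begin{quote}
$(*)$ if $\exists\bar x\,\beta(\bar x,\bar a)$ holds in $\Ch(\I)$, then it holds
in $\Ch(\J)$ for some $\J\subseteq\I$ with $|\J|\le p$.
\end{quote}
Fix $\D$ and $A\subseteq\dom(\D)$ with $|A|\le m$. Among the subsets of $\D$ with
at most $p$ facts, choose one from each $A$-equivalence class, and let $\F$ be
their union. By the count in Lemma~\ref{carrier}, $|\F|$ is bounded independently
of $\D$ and $A$. It therefore suffices to show that $C_A\subseteq\Ch(\F)$. We
prove by induction on $i$ that the closed set $K_i=C_A\cap\Ch_i(\D)$ is contained
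in $\Ch(\F)$.

If $\alpha\in K_0$, then $\{\alpha\}$ is alone in its class, so $\alpha\in\F$.
Now let $\alpha\in K_{i+1}\setminus K_i$ be produced from $\Ch_i(\D)$ by a rule
with body $\beta$ and frontier values $\bar t$. The Skolem terms of $\bar t$ have
their birth atoms in $K_i$, so $\bar t$ lies in $\dom(\D\cup K_i)$. Let
$\I=(\D\cup K_i)^\circ$, with freezing map $\varphi$. By Observation~\ref{univ},
$\varphi$ extends to a homomorphism $\Ch(\D)\to\Ch(\I)$, so
$\exists\bar x\,\beta(\bar x,\varphi(\bar t))$ holds in $\Ch(\I)$.

Apply $(*)$ and thaw. We get $\GG\subseteq\D$ with $|\GG|\le p$ such that
$\exists\bar x\,\beta(\bar x,\bar t)$ holds in $\Ch(\GG\cup K_i)$, and hence
$\alpha\in\Ch(\GG\cup K_i)$. Some permutation fixing $A$ pointwise moves $\GG$
into $\F$, and it fixes $\alpha$ and $K_i$. By Observation~\ref{subst} and the
induction hypothesis, $\alpha\in\Ch(\F\cup K_i)=\Ch(\F)$.

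For a binary theory all Skolem symbols have arity at most one, so each term
mentions at most one constant and $m=2$ works. For a guarded theory the support
of a new atom is contained in that of the atom matching the guard, so the maximal
arity works.
\end{proof}

\section*{Appendix: Why we do not compose retractions}

For $\F\subseteq\D$, Section~8 of the arXiv version of \cite{OMCR} calls a term
\emph{banned} if it occurs in $\Ch(\F)$ but not in the core of $\Ch(\F)$. The
model $M_\F$ consists of the atoms of $\Ch(\D)$ with no banned argument. The last
lemma of that section asserts that some endomorphism of $\Ch(\D)$ maps all terms
into $\dom(M_\F)$ and fixes $\dom(M_\F)$ pointwise. As stated, this can fail.

\begin{example}
The following theory is non-recursive, hence local and Core Terminating:
\[
P(x)\Rightarrow\exists y\,E(x,y),\qquad
Q(x),E(x,y)\Rightarrow\exists z\,R(y,z),\qquad
R(y,z)\Rightarrow U(z).
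\]
Write $f$ and $g$ for the Skolem symbols of the first two rules. Let
$\F=\{P(a),E(a,a)\}$ and $\D=\F\cup\{Q(a)\}$. The core of $\Ch(\F)$ is $\F$, so
$f(a)$ is the only banned term. The term $g(f(a))$ belongs to $\dom(M_\F)$,
through the atom $U(g(f(a)))$. But the only $R$-atom with second argument
$g(f(a))$ is $R(f(a),g(f(a)))$. An endomorphism fixing $g(f(a))$ must therefore
fix the banned term $f(a)$.
\end{example}

So moving a term can force the terms built on it to move too. The proof of
Theorem~\ref{main} never meets this difficulty, because it chooses the image of
each term once, and no earlier than the images of its subterms.

\end{document}
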